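# Optimal Payoff Estimation in Poker with Hidden Folded Cards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A poker player sees the opponent's cards only at a showdown, and reaching a showdown costs money. In this paper we determine how much regret this causes. To every joint distribution of the two hands we attach a number $\varepsilon_n$, defined by semidefinite constraints. We construct payoff estimates that achieve regret $n\varepsilon_n$ in $n$ rounds against any opponent, and we show that no method does better in the hardest game with that distribution. The bounds match up to logarithms, the size of the public tree, and a likelihood ratio that is below 1.45 in Omaha. The number of possible hands does not enter. For hands dealt from one deck, the worst regret over all deck sizes is $n^{3/5}$ up to logarithms, and Kuhn poker with one raise attains it. With exposed cards it would be $n^{1/2}$.

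## 1 Introduction

Regret measures what a learner pays for not knowing its opponent in advance. For a learner guided by payoff estimates, this price depends on how accurate the available observations allow the estimates to be.

Kocsis and Szepesvári [12] made this point for Exp3 [1], with opponent modelling in poker as their motivation. They bounded the regret by the variance of the estimates and obtained large gains by correcting for the luck of the cards. They also noted that their correction cannot be used in a tournament, because folded cards are never shown. This leaves two questions. How well can payoffs be estimated under the actual rules? Do the best estimates give the best possible regret?

In this paper we answer both, with regret measured against *all* strategies. The best general bounds for this benchmark grow as the square root of the number of rounds times the number of information sets [2, 7]. They are optimal for unknown games, but they are vacuous until the rounds outnumber the possible hands. When the opponent's cards are visible, one round can be used to evaluate every hand the player might have held [4] (see also [3]). When they are hidden this fails, since the hands are dependent: a card that the player holds is one that the opponent lacks. Davis, Waugh and Bowling [5] showed that probing play, public action frequencies and showdowns suffice to converge to a best response against a fixed opponent. Guo [10] studies such probing under a safety constraint. To our knowledge, the optimal regret was not known.

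Our main idea is to estimate the opponent's folding frequencies by a regression that pools two kinds of data. One is free: how often the opponent folds against each of the player's hands. The other must be bought: the cards seen when the player forces a showdown. The best balance defines $\varepsilon_n$, and our main result, Theorem 2, shows that this quantity governs the minimax regret for every deal. For a fixed public tree, and up to logarithms, it gives the following worst cases.

| Dependence between the hands | Regret |
|---|---|
| none | $n^{1/2}$ |
| $k$ cards each from one deck of any size ($k$ fixed) | $n^{3/5}$ |
| arbitrary, with bounded likelihood ratio | $n^{2/3}$ |

The article is arranged as follows. Section 2 describes the games and the algorithm. Section 3 gives the regret bounds, and Section 4 constructs the estimates. Section 5 contains the lower bounds and the applications to card games. Section 6 concludes.

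## 2 Regret-minimization with Hidden Folds

A game with known rules is played for a known number $n\ge 8$ of rounds. In each round a fresh pair of hands $(x,y)$ is drawn from a finite set $\mathcal X\times\mathcal Y$. The player sees $x$ and the opponent sees $y$. Play then descends a *public tree* with $N$ nodes, each inner node belonging to the player, the opponent or chance. All moves are public. The probabilities of chance moves, such as community cards, may depend on $(x,y)$.

Each leaf $z$ is a showdown or a fold. At a *showdown* the player receives $u_z(x,y)\in[-1,1]$ and sees $y$. At a *fold* the payoff is a constant $u_z\in[-1,1]$ and $y$ stays hidden.

We assume that each opponent node has at most one child that is a fold. Its other children are called *live*, and we assume that the player can force a showdown from every live node. In poker this is done by checking and calling to the end.

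For a node $h$, let $w_h(x,y)$ be the probability of $(x,y)$ times the probabilities of the chance moves leading to $h$. At a leaf write $w_z=\nu_z\mu_z$, where $0<\nu_z\le1$ and $\mu_z$ is a distribution, called the *deal at $z$*. Its marginals are $p_z$ and $q_z$. Leaves and hands of probability zero are ignored. Put

$$\kappa=\max_{z,x,y}\frac{\mu_z(x,y)}{p_z(x)q_z(y)} .$$

As an example, two-player Omaha has $270{,}725$ hands, while $\kappa=\binom{47}{4}/\binom{43}{4}<1.45$.

For a strategy of the player, let $\pi(x,z)$ be the product of the probabilities of the player's moves leading to $z$ when holding $x$. These arrays form a polytope $\Pi$ [14], which contains a strictly positive point. Define $\sigma(y,h)$ likewise for the opponent, who uses an arbitrary sequence $\sigma_1,\dots,\sigma_n$ fixed in advance. For $i=(x,z)$ let

$$\omega_i=\nu_zp_z(x),\qquad g_t(i)=\sum_y\mu_z(y|x)\,u_z(x,y)\,\sigma_t(y,z).$$

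The expected payoff of $\pi$ in round $t$ is $\langle\pi,g_t\rangle=\sum_i\omega_i\pi_ig_t(i)$. The regret $R_n$ is $\max_{\pi\in\Pi}\sum_t\langle\pi,g_t\rangle$ minus the player's expected total payoff. We write $x_t,y_t,z_t$ for the hands and the leaf of round $t$, and $\mathbb E_t$ for expectation given the earlier rounds.

### 2.1 The BarG Algorithm

Like Exp3G in [12], the algorithm in Figure 1 accepts generic estimates $g'_t(i)$. The indices are partitioned into *blocks*. Block $b$ has weight $W_b=\sum_{i\in b}\omega_i$ and a parameter $M_b>0$. For $i\in b$ set

$$\rho_b=\sqrt{M_b/W_b},\qquad \eta_i=\frac{\sqrt{\ln n}}{n\rho_b},\qquad \alpha_i=\frac{\rho_b}4 .$$

Let $\Psi(\pi)=-\sum_i(\omega_i/\eta_i)\ln\pi_i$, and let $\Delta$ be its Bregman divergence. Let $[\,\cdot\,]_c$ denote truncation to $[-c,c]$.

> Start from $\pi_1=\arg\min_\Pi\Psi$. For $t=1,\dots,n$:
>
> (1) play the round and compute the estimates $g'_t(i)$;
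>
> (2) set $\tilde g_t(i)=[g'_t(i)]_{1/(4\eta_i\pi_{t,i})}+\alpha_i/\pi_{t,i}$;
>
> (3) set $\pi_{t+1}=\arg\max_{\pi\in\Pi}\{\langle\pi,\tilde g_t\rangle-\Delta(\pi,\pi_t)\}$.

**Fig. 1.** BarG: a log-barrier forecaster with generic estimates. In step (1) the player follows $\pi_t$, except in the probing rounds of Section 4.

## 3 Bias and Variance Dependent Regret Bounds

The estimates available at folds are biased and can be very large. The first theorem shows that only their error averaged under the *current* strategy matters.

**Theorem 1** *Suppose that in every round, for every block $b$,*

$$\sum_{i\in b}\omega_i\pi_{t,i}\Big[\big(\mathbb E_tg'_t(i)-g_t(i)\big)^2+\frac1n\,\mathbb E_t\big[g'_t(i)^2\big]\Big]\le M_b. \tag{1}$$

*Then for every $\pi^*\in\Pi$,*

$$\mathbb E\sum_t\langle\pi^*-\pi_t,g_t\rangle\le 5n\sqrt{\ln n}\,\sum_b\sqrt{W_bM_b}+2 .$$

The ingredients have earlier sources. The log-barrier is used for bandits in [8], and the bonus $\alpha/\pi$ has the form used in Exp3.P [1]. A bonus offsets regression bias in [15]. The way we transfer errors from $\pi_t$ to $\pi^*$ comes from the analysis of inverse gap weighting [9].

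*Proof.* Replace $\pi^*$ by $\bar\pi=(1-1/n)\pi^*+\pi_1/n$, at a total cost of at most 2. Since $\pi_1$ minimizes $\Psi$,

$$\Delta(\bar\pi,\pi_1)\le\Psi(\bar\pi)-\Psi(\pi_1)\le\sum_i(\omega_i/\eta_i)\ln n .$$

We have $\eta_i\alpha_i\le1/4$, so $|\eta_i\pi_{t,i}\tilde g_t(i)|\le1/2$. For $|a|\le1/2$ and $r>0$,

$$(r-1)a-(r-1-\ln r)\le-a-\ln(1-a)\le a^2 .$$

The optimality condition of step (3), together with this inequality for $r=\pi_{t+1,i}/\pi_{t,i}$, gives

$$\langle\bar\pi-\pi_t,\tilde g_t\rangle\le\Delta(\bar\pi,\pi_t)-\Delta(\bar\pi,\pi_{t+1})+\sum_i\omega_i\eta_i\pi_{t,i}^2\tilde g_t(i)^2 .$$

Fix $t$ and $i$, drop these indices, and put $\bar g=\mathbb E_tg'$ and $v=\mathbb E_t[g'^2]$. First, $\eta\pi^2\mathbb E_t[\tilde g^2]\le2\eta\pi v+\alpha/2$. Second, $(|s|-c)_+\le s^2/(4c)$, so truncation moves the mean by at most $\eta\pi v$. Third, $(\bar\pi-\pi)^2/\pi\le\bar\pi/\pi+1$, so

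$$(\bar\pi-\pi)(g-\bar g)\le\alpha\Big(\frac{\bar\pi}{\pi}+1\Big)+\frac{\pi(g-\bar g)^2}{4\alpha}.$$

The bonus cancels the term $\alpha\bar\pi/\pi$, leaving

$$(\bar\pi-\pi)(g-\mathbb E_t\tilde g)\le2\alpha+\frac{\pi(g-\bar g)^2}{4\alpha}+\eta\pi v .$$

Each round and index thus contributes at most $\omega[\frac52\alpha+\pi(g-\bar g)^2/(4\alpha)+3\eta\pi v]$. By (1), the total for block $b$, including the initial divergence, is at most $nW_b\rho_b(\sqrt{\ln n}+\frac58+3\sqrt{\ln n})$. ∎

We now define the accuracy attainable at a fold. Let $\mu$ be a deal with marginals $p,q$. Put $a_x=\mu(\cdot|x)\in\mathbb R^{\mathcal Y}$ and $Q=\operatorname{diag}(q)$. For $\pi\in[0,1]^{\mathcal X}$ and $\varepsilon>0$ let

$$A(\pi)=\sum_xp(x)\pi(x)a_xa_x^T,$$

$$\mathcal C(\pi)=\Big\{C\succeq0:\ \max_yC_{yy}\le1,\quad C\preceq\big(nA(\pi)+n\varepsilon Q\big)^{-1}\Big\}.$$

Identifying sets with their indicators, define

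$$\Gamma(\varepsilon)=\max_{S\subseteq\mathcal X}\ \max_{C\in\mathcal C(S)}\ \sum_{x\in S}p(x)\sqrt{a_x^TCa_x}. \tag{2}$$

Here $C$ should be read as the covariance of a random change in the opponent's folding probabilities. The constraints say that the change is bounded, and that it is not resolved by $n$ rounds of betting with the hands in $S$ plus $n\varepsilon$ showdowns. The objective is its average effect on the player's payoff.

The function $\Gamma(\varepsilon)$ is nonincreasing, and rescaling $C$ shows that $\sqrt\varepsilon\,\Gamma(\varepsilon)$ is nondecreasing. Hence $\Gamma$ is continuous. Always $a_x^TCa_x\le1$, while $C=\mathbf 1\mathbf 1^T/(2n)$ shows that $\Gamma\ge(2n)^{-1/2}$ on $(0,1]$. So $\Gamma(\varepsilon)=\varepsilon$ has a unique solution

$$\varepsilon_n(\mu)\in[(2n)^{-1/2},1].$$

**Theorem 2** *(a) In any game, let $\varepsilon$ be the maximum of $\varepsilon_n(\mu_z)$ over the folds $z$. With the estimates of Section 4, BarG satisfies, against every opponent,*

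$$R_n=O\big(N\,n\varepsilon\,(\ln n)^{5/2}+N\sqrt{\kappa n\ln n}\big).$$

*(b) For every deal $\mu$ and every $n\ge8$ there is a game with deal $\mu$, seven nodes and no chance nodes in which every player, against some constant opponent, has*

$$R_n\ge\frac{n\,\varepsilon_n(\mu)}{140\sqrt{\kappa+\ln n}} .$$

The constant in (a) is universal. Since $\sqrt n\le\sqrt2\,n\varepsilon_n$, the two bounds differ by a factor $O(N\kappa\ln^3n)$, however many hands there are. In particular, up to this factor, a changing opponent is no harder in the worst case than a constant one. Part (a) is proved in Section 4 and part (b) in Section 5.1.

## 4 Payoff Estimation Methods

We construct estimates satisfying (1). We may assume $N\varepsilon\le1/2$, since otherwise (a) follows from $R_n\le2n$.

In each round, each live node $h$ is chosen for a *probe* with probability $\varepsilon$, these choices being mutually exclusive. In a probe the player makes the moves leading to $h$ and, if $h$ is reached, forces a showdown. Let $\gamma\le N\varepsilon$ be the total probability of a probe. All other rounds are *regular*, and in them the player follows $\pi_t$.

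**Likelihood Ratios at Showdowns** For a showdown $z$, all indices $(x,z)$ form one block. Following the imaginary observations of [4], put $r(y)=\sum_{x'}\mu_z(x',y)\pi_t(x',z)$ and

$$g'_t(x,z)=\mathbb I(\text{regular},\,z_t=z)\,\frac{\mu_z(y_t|x)\,u_z(x,y_t)}{(1-\gamma)\,\nu_z\,r(y_t)} . \tag{3}$$

A round is regular and ends at $z$ with $y_t=y$ with probability $(1-\gamma)\nu_zr(y)\sigma_t(y,z)$. Hence (3) is unbiased. Since $\mu_z(y|x)\le\kappa q_z(y)$,

$$\sum_x\omega_{(x,z)}\pi_t(x,z)\,\mathbb E_t[g'_t(x,z)^2]\le\sum_y\frac{2}{r(y)}\sum_x\mu_z(x,y)\pi_t(x,z)\,\kappa q_z(y)=2\kappa .$$

Thus (1) holds with $M_b=2\kappa/n$, and $W_b\le1$.

**Estimates from Probes** For a live node $h$, let $w_h(y)=\sum_xw_h(x,y)$. The vector with entries

$$\frac{\mathbb I(h\text{ is probed and reached},\ y_t=y)}{\varepsilon\,w_h(y)}$$

is an unbiased estimate of $\sigma_t(\cdot,h)$. Its second moment matrix is at most $\operatorname{diag}(1/(\varepsilon w_h(y)))$.

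Now fix a fold $z$. Write $\nu,p,Q,a_x$ for the quantities of its deal, and $\sigma=\sigma_t(\cdot,z)$. Let $h_0$ be the last live node above $z$, reading $\sigma_t(\cdot,h_0)$ as $\mathbf 1$ if there is none. If the parent of $z$ belongs to the opponent, then

$$\sigma=\sigma_t(\cdot,h_0)-\sum_{h\text{ sibling of }z}\sigma_t(\cdot,h).$$

Otherwise $\sigma=\sigma_t(\cdot,h_0)$. Let $\ell_z$ be the number of terms. A live node is a sibling of at most one fold, so $\sum_z\ell_z\le N$.

Every node used here has $w_h(y)\ge\nu q_z(y)$, and $\mathbf 1\mathbf 1^T\preceq Q^{-1}$. Substituting the estimates and using the Cauchy–Schwarz inequality gives a vector $\sigma'$ with

$$\mathbb E_t\sigma'=\sigma,\qquad\mathbb E_t[\sigma'\sigma'^T]\preceq\frac{\ell_z^2}{\varepsilon\nu}\,Q^{-1}. \tag{4}$$

**Splitting the Hands into Blocks** Definition (2) controls an absolute error, whereas (1) needs a squared error, for every $\pi$. A few hands can dominate the squared error. Setting them aside also removes their data, which can make other hands hard to estimate. The next lemma shows that logarithmically many repetitions resolve this. Its proof combines a change of density, as in Maurey's factorization theorem, with repeated outlier removal in the spirit of [6]. Put $m=\lceil\log_2n\rceil$.

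**Lemma 1** *Let $\varepsilon\ge\varepsilon_n(\mu)$. The hands can be partitioned into at most $m+1$ sets $S$ such that, for every $\pi\in[0,1]^{\mathcal X}$ vanishing outside $S$ and every $C\in\mathcal C(\pi)$,*

$$\operatorname{tr}(A(\pi)C)\le 20m^2\varepsilon^2/p(S). \tag{5}$$

*Proof.* We show that every nonempty set $S_0$ has a subset $S$ satisfying (5) with $p(S)\ge p(S_0)/2$. This suffices. After $m$ applications the remaining set $S$ has $p(S)\le1/n$, and then $\operatorname{tr}(A(\pi)C)\le p(S)\le\varepsilon^2/p(S)$.

Let $\lambda=2(m+1)\varepsilon/p(S_0)$. Given $S_i$, let $C_i$ attain the inner maximum in (2) for $S_i$, and put $v(x)=(a_x^TC_ia_x)^{1/2}$. Then $v>0$ on $S_i$. Otherwise a step of size $s$ towards a positive definite member of $\mathcal C(S_i)$ would gain order $\sqrt s$ and lose only $O(s)$. First-order optimality and $\Gamma(\varepsilon)\le\varepsilon$ give

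$$\sum_{x\in S_i}p(x)\frac{a_x^TC'a_x}{v(x)}\le\sum_{x\in S_i}p(x)v(x)\le\varepsilon\qquad\text{for all }C'\in\mathcal C(S_i).$$

Set $S_{i+1}=\{x\in S_i:v(x)\le\lambda\}$. This removes mass at most $\varepsilon/\lambda$, and

$$\operatorname{tr}(A(S_{i+1})C')\le\lambda\varepsilon\qquad\text{for all }C'\in\mathcal C(S_i). \tag{6}$$

Take $S=S_{m+1}$, so that $p(S)\ge p(S_0)/2$.

Let $\pi$ and $C$ be as in the statement, and put

$$B_i=nC^{1/2}A(S_i)C^{1/2},\qquad B=nC^{1/2}A(\pi)C^{1/2},\qquad F=n\varepsilon C^{1/2}QC^{1/2}.$$

For positive definite $G$, the conditions $UU^T\preceq G^{-1}$ and $U^TGU\preceq I$ are equivalent. Hence $B+F\preceq I$. For $U=C^{1/2}(I+B_i)^{-1/2}$ we have $UU^T\preceq C$ and

$$U^T\big(nA(S_i)+n\varepsilon Q\big)U=(I+B_i)^{-1/2}(B_i+F)(I+B_i)^{-1/2}\preceq I .$$

So $UU^T\in\mathcal C(S_i)$. With $\tau=n\lambda\varepsilon$, (6) gives

$$\operatorname{tr}\big(B_{i+1}(I+B_i)^{-1}\big)\le\tau,\qquad i=0,\dots,m. \tag{7}$$

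By (7), the matrix $(I+B_i)^{-1/2}B_{i+1}(I+B_i)^{-1/2}$ has at most $2\tau$ eigenvalues above $1/2$. Thus $f^TB_{i+1}f\le\frac12(|f|^2+f^TB_if)$ for all $f$ in a subspace of codimension at most $2\tau$. Intersect these subspaces for $i<m$. Since $\operatorname{tr}B_0\le n$, every $f$ in the intersection satisfies

$$f^TB_mf\le(1+2^{-m}n)|f|^2\le2|f|^2 .$$

Therefore $B_m$ has at most $2m\tau$ eigenvalues above 2. If $P$ projects onto their eigenvectors, then $I\preceq P+3(I+B_m)^{-1}$. Using $B\preceq I$, $B\preceq B_{m+1}$ and (7), we get $\operatorname{tr}B\le(2m+3)\tau$. Dividing by $n$ gives (5), because $(2m+3)(2m+2)\le20m^2$. ∎

**Regression Estimates at Folds** Each set $S$ of Lemma 1 gives a block $S\times\{z\}$. In round $t$ put

$$\pi(x)=\pi_t(x,z)\,\mathbb I(x\in S),\qquad A=A(\pi),\qquad J=A+\varepsilon Q .$$

We pool the two kinds of data in the vector

$$o=\frac{\mathbb I(\text{regular},\,z_t=z,\,x_t\in S)}{(1-\gamma)\nu}\,a_{x_t}+\varepsilon Q\sigma' .$$

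A round is regular and ends at $z$ with $x_t=x\in S$ with probability $(1-\gamma)\nu p(x)\pi(x)\,a_x^T\sigma$. Together with (4), this gives

$$\mathbb E_to=J\sigma,\qquad\mathbb E_t[oo^T]\preceq\frac4\nu A+\frac{2\ell_z^2}\nu\,\varepsilon Q\preceq\frac{4\ell_z^2}\nu J .$$

So $J^{-1}o$ is an unbiased least squares estimate of $\sigma$, of the kind used in [13]. We shrink it with a matrix $H$, as in minimax linear estimation [11]:

$$g'_t(x,z)=u_z\,a_x^THJ^{-1}o,\qquad x\in S .$$

Let $V=(nJ)^{-1}$. The left side of (1) is then at most $4\ell_z^2\,\varphi(H,\sigma\sigma^T)$, where

$$\varphi(H,C)=\operatorname{tr}\Big(A\big[(I-H)C(I-H)^T+HVH^T\big]\Big).$$

The matrix $\sigma\sigma^T$ lies in the compact convex set $\mathcal D=\{C\succeq0:\max_yC_{yy}\le1\}$. The function $\varphi$ is continuous, convex in $H$ and affine in $C$. Sion's minimax theorem therefore gives $\inf_H\max_{\mathcal D}\varphi=\max_{\mathcal D}\inf_H\varphi$.

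For $C\in\mathcal D$ and $H=C(C+V)^{-1}$, the square bracket equals

$$C-C(C+V)^{-1}C=V-V(C+V)^{-1}V .$$

This positive semidefinite matrix is below both $C$ and $V$, so it belongs to $\mathcal C(\pi)$. By (5), the player can choose $H$, without knowing $\sigma$, so that $\max_{\mathcal D}\varphi(H,\cdot)\le25m^2\varepsilon^2/p(S)$. Thus (1) holds with $M_b=100\ell_z^2m^2\varepsilon^2/p(S)$, and $W_b\le p(S)$.

*Proof of Theorem 2(a).* Summing over showdowns and folds,

$$\sum_b\sqrt{W_bM_b}\le N\sqrt{2\kappa/n}+10m(m+1)N\varepsilon .$$

Apply Theorem 1 and add the cost of the probes, which is at most $2N\varepsilon n$. ∎

If cards were exposed after every round, (3) could be used at all leaves, and the regret would be $O(N\sqrt{\kappa n\ln n})$. For fixed $N$ and $\kappa$, any larger power of $n$ is therefore caused by the hidden folds.

## 5 Lower Bounds and Card Games

We first show that the estimates cannot be substantially improved for any deal. We then evaluate $\varepsilon_n$ and treat a standard poker game.

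### 5.1 A Hard Game for Every Deal

The proof turns the maximizer in (2) into a Gaussian prior and applies a Fisher information argument of van Trees type.

*Proof of Theorem 2(b).* Let $\varepsilon=\varepsilon_n(\mu)$, let $S$ and $C$ attain (2), and put $v(x)=(a_x^TCa_x)^{1/2}$.

The player checks or bets. A check leads to a showdown with payoff $\mathbb I(x\notin S)$. After a bet the opponent folds (payoff $1/2$) or raises. After a raise the player folds (payoff $-1/2$) or calls (a showdown with payoff $-1$). We may assume that on seeing $x$ the player draws one of three plans: check, bet-fold or bet-call.

The opponent folds hand $y$ with probability $(1+\theta_y)/2$, where $|\theta_y|\le1/2$. Bet-fold then earns $a_x^T\theta/2$, and bet-call earns at least $1/8$ less. Call a round *costly* if the plan is bet-call, or if the player bets with $x\notin S$. Each costly round adds at least $1/8$ to the regret. We may assume $R_n\le n\varepsilon/8$ for all $\theta$, since otherwise we are done. The expected number of costly rounds is then at most $n\varepsilon$.

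Let $\xi$ be a standard Gaussian vector, and set

$$\beta^2=\frac1{32(\kappa+\ln n)},\qquad\theta_y=\big[\beta(C^{1/2}\xi)_y\big]_{1/2}.$$

Since $C_{yy}\le1$, each coordinate is truncated with probability at most $2\exp(-1/(8\beta^2))\le n^{-4}$.

Fix a round $t$ and a hand $x_0\in S$ with $v(x_0)>0$. Let $\phi(\xi)$ be the probability that the player bets in round $t$ if dealt $x_0$. Define the unit vector $e=C^{1/2}a_{x_0}/v(x_0)$, and let $f=C^{1/2}e$. Then

$$|f_y|\le1,\qquad nf^TA(S)f+n\varepsilon f^TQf\le1 .$$

For almost every $\xi$, the derivative of $\theta_y$ in direction $e$ is $\dot\theta_y=\beta f_y\,\mathbb I(y\text{ is not truncated})$. Hence

$$\mathbb E\big[(a_x^T\dot\theta)^2\big]\le2\beta^2\big((a_x^Tf)^2+n^{-4}\big).$$

Consider the record of the earlier rounds, with $y$ added in every costly round. Its likelihood depends on $\theta$ through one Bernoulli factor for each bet. The parameter of this factor is $(1+\theta_y)/2$ in a costly round and $(1+a_x^T\theta)/2$ otherwise, so it lies in $[1/4,3/4]$. Since $a_x(y)\le\kappa q(y)$, the chain rule bounds the Fisher information in direction $e$ by

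$$\mathcal I(\xi)\le\frac43\Big(n\sum_{x\in S}p(x)(a_x^T\dot\theta)^2+n\varepsilon\,\kappa\beta^2f^TQf\Big).$$

Thus $\mathbb E\,\mathcal I\le\frac43\beta^2(2+2n^{-3}+\kappa)\le1/6$.

The derivative $\partial_e\phi$ is the covariance of the score with a $[0,1]$-valued variable, so $|\partial_e\phi|\le\frac12\sqrt{\mathcal I}$. The function $\phi$ is a polynomial in $\theta$, hence Lipschitz in $\xi$. Gaussian integration by parts gives

$$\mathbb E[(e^T\xi)\phi]=\mathbb E[\partial_e\phi]\le\frac1{2\sqrt6}.$$

The regret on hand $x_0$ in round $t$ is at least $\frac12[(a_{x_0}^T\theta)_+-\phi\,a_{x_0}^T\theta]$. The map $s\mapsto s_+-\phi s$ is 1-Lipschitz, and the Cauchy–Schwarz inequality gives $\mathbb E|a_{x_0}^T\theta-\beta v(x_0)e^T\xi|\le\beta n^{-2}$. So this regret has mean at least

$$\frac\beta2\Big[v(x_0)\Big(\frac1{\sqrt{2\pi}}-\frac1{2\sqrt6}\Big)-n^{-2}\Big]\ge\frac\beta2\Big[\frac{v(x_0)}6-n^{-2}\Big].$$

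The regret on all other hands is nonnegative. Sum over hands and rounds, using $\sum_{x\in S}p(x)v(x)=\varepsilon\ge12n^{-2}$. The mean regret is at least $n\beta\varepsilon/24$, which proves the claim. ∎

### 5.2 Deals from a Deck of Cards

Let $1=s_1\ge s_2\ge\cdots$ be the singular values of the matrix $K(x,y)=\mu(x,y)/\sqrt{p(x)q(y)}$. These are the canonical correlations of the two hands. Put

$$d(\varepsilon)=\sum_{j:\,s_j>\varepsilon}\frac{s_j^2}{s_j^2+\varepsilon}.$$

Call $\mu$ *symmetric* if it is preserved by a group that acts transitively on $\mathcal X$ and on $\mathcal Y$.

**Lemma 2** *If $d(\varepsilon)\le n\varepsilon^2$, then $\varepsilon_n\le\sqrt2\,\varepsilon$. If $\mu$ is symmetric and $d(\varepsilon)\ge n\varepsilon^2$, then $\varepsilon_n\ge\varepsilon$.*

*Proof.* Note that $Q^{-1/2}A(\mathcal X)Q^{-1/2}=K^TK$. Let $C\in\mathcal C(S)$. The eigenvalues $t_j^2$ of $Q^{-1/2}A(S)Q^{-1/2}$ satisfy $t_j\le s_j$. In the corresponding eigenbasis, the diagonal entries $c_j$ of $Q^{1/2}CQ^{1/2}$ satisfy $c_j\le1/(n(t_j^2+\varepsilon))$ and $\sum_jc_j\le1$. By Jensen's inequality, the square of the objective in (2) is at most

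$$\operatorname{tr}(A(S)C)=\sum_jt_j^2c_j\le d(\varepsilon)/n+\varepsilon^2 .$$

Since $\Gamma$ is nonincreasing, the first claim follows.

For the second, let $\psi_j$ be orthonormal eigenvectors of $K^TK$, and take

$$C=\frac{\varepsilon^2}{d(\varepsilon)}\sum_{j:\,s_j>\varepsilon}\frac{Q^{-1/2}\psi_j\psi_j^TQ^{-1/2}}{s_j^2+\varepsilon}.$$

This matrix is invariant under the group. Hence $C_{yy}=\operatorname{tr}(QC)\le1$ for all $y$, and $a_x^TCa_x=\operatorname{tr}(A(\mathcal X)C)=\varepsilon^2$ for all $x$. As $\varepsilon^2/d(\varepsilon)\le1/n$, we have $C\in\mathcal C(\mathcal X)$. So $\Gamma(\varepsilon)\ge\varepsilon$. ∎

For independent hands $d\le1$, so $n\varepsilon_n$ is of order $\sqrt n$. The other two rows of the table in Section 1 follow from Theorem 2 and the next result.

**Corollary 1** *(a) Every deal has $n\varepsilon_n\le\sqrt2\,\kappa^{1/3}n^{2/3}$. For every $n$, some deal with $\kappa=2$ has $n\varepsilon_n=\Omega(n^{2/3})$.*

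*(b) Fix $k$, and deal two disjoint $k$-card hands uniformly from $D\ge2k$ cards. The supremum of $n\varepsilon_n$ over $D$ is $\Theta(n^{3/5})$, with constants depending only on $k$.*

Community cards from the same deck only reduce $D$, so part (b) covers every leaf of Texas hold'em and Omaha. For any one deck the regret eventually grows as $\sqrt n$. The exponent $3/5$ is the best that holds for all deck sizes simultaneously.

*Proof.* (a) We have $\sum_js_j^2=\sum_{x,y}K(x,y)^2\le\kappa$. So $d(\varepsilon)\le\kappa/\varepsilon$, and Lemma 2 applies with $\varepsilon=(\kappa/n)^{1/3}$.

For the example, let $D=\lceil n^{1/3}\rceil$. Draw $y$ uniformly from $\{-1,1\}^D$, and let $x=(i,y_i)$ for a uniform index $i$. This deal is symmetric and has $\kappa=2$. The singular value $D^{-1/2}$ occurs $D$ times, with the coordinates $y_i$ as singular functions. For $\varepsilon=1/(2D)$ we get $d(\varepsilon)\ge2D/3\ge n\varepsilon^2$.

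(b) Here $\kappa=\binom Dk/\binom{D-k}k\le4^k$. For a set $T$ of cards put $f_T(x)=\sqrt{p(x)}\,\mathbb I(T\subseteq x)$. Inclusion–exclusion gives $K=\kappa\sum_T(-1)^{|T|}f_Tf_T^{\top}$. Therefore

$$\sum_js_j\le\kappa\sum_T|f_T|^2=\kappa2^k\le8^k .$$

Since $s^2/(s^2+\varepsilon)\le s/(2\sqrt\varepsilon)$, Lemma 2 applies with $\varepsilon=(8^k/n)^{2/5}$.

Conversely, if $f$ sums to zero over the deck, then $K$ multiplies the function $x\mapsto\sum_{c\in x}f(c)$ by $-k/(D-k)$. Counting $s_1$, at least $D$ singular values exceed $1/D$. Take $D=\max\{2k,\lceil(2n)^{1/5}\rceil\}$ and $\varepsilon=D^{-2}$. Then $d(\varepsilon)\ge D/2\ge n\varepsilon^2$, and the deal is symmetric. ∎

### 5.3 Kuhn Poker with One Raise

The payoffs in Section 5.1 were designed for the proof. Ordinary poker payoffs give the same rate. Each player antes one chip and receives one of the cards $1,\dots,D$. The learner acts first. There is one betting round, with a bet of one chip and at most one raise of one chip. The higher card wins a showdown.

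**Theorem 3** *Let $D\le\sqrt n$ be a multiple of 20, and put*

$$\Phi=\min\{\sqrt{Dn},\ n^{2/3}D^{-1/3}\}.$$

*The minimax regret of this game is $\Omega(\Phi)$ and $O(\Phi\,(\ln n)^{5/2})$.*

As the deck grows, the regret rises to $n^{3/5}$ at $D\approx n^{1/5}$ and then falls back to $\sqrt n$. A larger deck has more hands to learn, but each removed card matters less.

*Proof.* The singular values are 1 and, $D-1$ times, $1/(D-1)$. Hence $d(\varepsilon)\le\min\{D,\,1+1/((D-1)\varepsilon)\}$. Lemma 2 applies with both $\varepsilon=\sqrt{D/n}$ and $\varepsilon=2(Dn)^{-1/3}$. After dividing payoffs by 3, Theorem 2(a) gives the upper bound.

For the lower bound write $D=20j$, and let

$$\delta=\tfrac1{20}\min\{D^{3/2}n^{-1/2},\ D^{2/3}n^{-1/3}\}\le\tfrac1{20}.$$

Then $n\delta/D=\Phi/20$. For $\zeta\in\{-1,1\}^j$ define an opponent as follows. After a check it always bets, and it calls a raise. After a bet it folds card $y$ with probability $f_y$ and otherwise raises, where

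$$f_{2i-1}=\tfrac13+\delta\zeta_i,\quad f_{2i}=\tfrac13-\delta\zeta_i\quad(i\le j),\qquad f_y=\mathbb I(y\le8j)\quad(y>2j).$$

Since $\sum_yf_y=D/3$, a bet with card $x$ meets a fold with probability $F_x=(D/3-f_x)/(D-1)$. The player's plans are check-fold, check-call, check-raise, bet-fold and bet-call. Bet-fold earns

$$3F_x-2=-1+\frac{1-3f_x}{D-1}.$$

*Bet-call is costly with every card.* For $x>8j$ it earns $2F_x\ge2/3$ less than check-raise. For $x\le8j$, calling the raise instead of folding gains 5 against a lower card and loses 1 against a higher one. The expected change is at most $(5\cdot\frac{4j}3-12j)/(D-1)<-1/4$. We may assume $R_n\le n\delta/D$ for all $\zeta$. Then bet-call is used at most $4n\delta/D$ times in expectation.

*The signs determine the best move.* For $x\le2j$, check-fold earns $-1$. Check-call earns $2(2x-1-D)/(D-1)<-1$, and check-raise earns less still. So for $x\in\{2i-1,2i\}$, flipping $\zeta_i$ switches the best first move. The wrong first move costs at least $3\delta/D$.

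*The signs are hard to learn.* Compare the records of play under $\zeta$ and under $\zeta$ with the $i$th sign flipped, adding $y$ to the record in bet-call rounds. Bernoulli laws with parameters $r,r'\in[1/6,1/2]$ have Kullback–Leibler divergence at most $8(r-r')^2$. Rounds starting with a check contribute nothing. A bet-fold round contributes only if $x\in\{2i-1,2i\}$, and then at most $32\delta^2/(D-1)^2$. A bet-call round contributes only if $y\in\{2i-1,2i\}$, and then at most $32\delta^2$. The total divergence is at most

$$72\Big(\frac{n\delta^2}{D^3}+\frac{4n\delta^3}{D^2}\Big)\le72\Big(\frac1{400}+\frac4{8000}\Big)<\frac12 .$$

By Pinsker's inequality the total variation distance is at most $1/2$. Average over $\zeta$, as in Assouad's method. With each card $x\le2j$, the first move is wrong with probability at least $1/4$. These cards have total probability $1/10$, so the mean regret is at least $3n\delta/(40D)=3\Phi/800$. ∎

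## 6 Conclusions

We have studied regret-minimization when the opponent's cards are seen only at showdowns. For every deal, the regret in the hardest game is governed by the accuracy $\varepsilon_n$ with which folding frequencies can be estimated, and linear payoff estimates attain this accuracy. The weak dependence created by a shared deck already moves the worst-case exponent from $1/2$ to $3/5$. We have not optimized the dependence on $\kappa$ or on the public tree, whose size counts the community cards and is very large in full poker. The sharp dependence on these two parameters remains open.
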